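# On the Approximability of Budgeted Allocation and Nash Social Welfare under Bid Scaling

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller with indivisible items and budget-constrained agents can allocate by *bid scaling*: it fixes one positive multiplier per agent and gives every item to a highest scaled bid. Each agent pays the sum of its unscaled winning bids, capped at its budget. We ask how well the revenue of the best such allocation can be approximated. We prove the following.

- Assuming the Unique Games Conjecture (UGC), the threshold is exactly $3/4$. If no bid exceeds a $\beta$ fraction of its bidder's budget, it is exactly $1-\beta/4$, for every $\beta\in(0,1]$. LP rounding attains this factor, and any constant improvement is NP-hard, even with equal budgets and at most two bidders per item.
- Without the conjecture, any factor better than $6/7$ is NP-hard.
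- Assuming the UGC, the threshold for maximizing additive Nash social welfare over fractionally Pareto optimal allocations is exactly $e^{-1/e}$.

The reductions rest on a multi-scale gadget which tells the highest bidder something that no coarse ranking of the bidders can detect.

## 1 Introduction

In *maximum budgeted allocation* (MBA), indivisible items are sold to agents with additive bids and budgets, and the seller maximizes revenue. Many algorithms for it scale each agent's bids and let the highest scaled bid win. The online algorithm of Mehta et al. [MSVV07] changes the scaling as budgets are spent, while that of Devanur and Hayes [DH09] learns fixed multipliers. The primal-dual algorithm of Chakrabarty and Goel [CG10] is a search for good fixed multipliers. They call an allocation *valid* if it agrees with the multipliers, and their search ends with a nearly valid allocation worth almost $3/4$ of the LP optimum.

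In that work validity is a device of the analysis. But a seller who runs a separate auction for each item, with one adjustable number per agent, can implement only valid allocations. Such a seller wants to know whether a better search would find better multipliers. The integrality gap does not answer this, because the benchmark is now the best valid allocation. We show that, under the UGC, the factor $3/4$ cannot be improved.

### 1.1 Scaled Budgeted Allocation

Let $A$ be a set of $n$ agents and $Q$ a set of items. Agent $i$ has a budget $B_i>0$ and bids $b_{ij}\ge0$ on item $j$. Every item has a positive bid. An allocation $\Gamma$ assigns every item to an agent. We write $S_i=\sum_{j\in\Gamma(i)}b_{ij}$, so that the revenue is $\sum_i\min(B_i,S_i)$.

**Definition 1.** *An allocation is valid if there are multipliers $\lambda_i>0$ such that every item $j$ goes to an agent maximizing $\lambda_ib_{ij}$. It is $\epsilon$-valid if, for some such multipliers, every item goes to an agent whose scaled bid is at least $1-\epsilon$ times the maximum. The scaled budgeted allocation problem (SBA) is to find a valid allocation of maximum revenue. If $b_{ij}\le\beta B_i$ for all $i,j$, we call it $\beta$-SBA.*

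These are the notions of [CG10], with $\lambda_i$ in place of their $1-\alpha_i$. The multipliers are fixed, so an agent keeps winning items after its budget is spent.

**Previous and Related Work:** For MBA, the factors $3/4$ and $1-\beta/4$ are due to Chakrabarty and Goel [CG10] and Srinivasan [Sri08]. Kalaitzis et al. [KMN+15] obtained $3/4+c$, for a constant $c>0$, when every item has at most two bidders. Kalaitzis [Kal16] did so in general. MBA is NP-hard to approximate beyond $15/16$, and beyond $1-\beta/16$ for bounded bids [CG10]. Viswanathan [Vis26] improved $15/16$ to $227/243\approx0.934$ under the UGC.

In the hard instances of [CG10], all positive bids on an item are equal. Equal multipliers then make every sensible allocation valid, so their bounds carry over to SBA. We know of no study of the approximability of SBA itself. Work on pacing equilibria [CKSS22, CKP+22] concerns divisible goods, with equilibrium conditions on the multipliers.

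**Our results:** Section 2 finds a valid allocation worth $1-\beta/4$ times the LP optimum. This is a small adaptation of known rounding arguments. Our main result, Theorem 4.1, is the matching lower bound. Under the UGC, it is NP-hard to tell whether some valid allocation collects almost the whole of the budgets, or none collects noticeably more than a $1-\beta/4$ fraction.

The bound extends to $\epsilon_0$-valid allocations for a sufficiently small constant $\epsilon_0$, so it covers the primal-dual algorithm of [CG10]. It also puts the threshold of SBA strictly below the factor known for MBA. It does not give new hardness for MBA itself.

A proof of the UGC has appeared in a recent preprint [Ope26]. We keep the conjecture as an explicit hypothesis. Section 4.2 does without it and proves NP-hardness beyond $(8-2\beta)/(8-\beta)$, which is $6/7$ for general bids.

### 1.2 Relations to other problems

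**Nash Social Welfare (NSW):** Here there are no budgets, and the objective is $(\prod_iS_i)^{1/n}$. By LP duality, the valid allocations are exactly the *fractionally Pareto optimal* ones: those that no fractional allocation Pareto dominates.

Barman, Krishnamurthy and Vaish [BKV18] approach the factor $e^{-1/e}\approx0.692$ with a market algorithm whose output is nearly valid. They also give an instance on which every valid allocation is a factor $1.44$ below the unrestricted optimum. The best hardness known for the unrestricted problem is $(65/81)^{1/3}\approx0.929$, under the UGC [Vis26]. Section 4.3 shows that, under the UGC, $e^{-1/e}$ is the exact threshold for finding the best valid allocation.

**Ordering problems:** Multipliers rank the agents, and our reduction borrows from the hardness of ordering problems due to Guruswami et al. [GHM+11]. We take three ideas from that work:

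- instances with many scales, which go back to [CMM07];
- cutting an ordering into boundedly many cells;
- decoding from the few influential coordinates of its threshold functions.

Their theorems do not apply directly. Our payoff depends on which agents have budget left as well as on the ranking. Moreover, agents of *every* rank must win just enough to exhaust their budgets. The gadget of Section 3 is designed for these two requirements. Switch items come from [CG10], and [Vis26] used long codes with large and small items.

### 1.3 The LP relaxation

The following LP [AM04] bounds the revenue of every allocation:

$$
\max\Big\{\sum_{i,j}b_{ij}x_{ij}\ :\ \sum_jb_{ij}x_{ij}\le B_i\ \ \forall i;\quad \sum_ix_{ij}\le1\ \ \forall j;\quad x\ge0\Big\}.\tag{1}
$$

A small change to its standard gap example shows what validity costs. Two agents have budget $2$, and both bid $2$ on item $0$. For $i=1,2$, agent $i$ bids $1$ on item $i$, and the other agent bids $1-\epsilon$ on it. The best allocation earns $4-\epsilon$. In a valid allocation, the agent $i$ who wins item $0$ has the weakly larger multiplier, and so wins item $i$ as well. The revenue is then at most $3$.

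Our reduction builds instances in which it is hard to tell whether this waste can be avoided.

## 2 A rounding algorithm for SBA

**Theorem 2.1.** *For $\beta$-SBA, one can compute in polynomial time multipliers and a valid allocation with revenue at least $1-\beta/4$ times the value of LP (1).*

We use the rounding of Shmoys and Tardos [ST93], which was applied to MBA in [KMN+15].

**Lemma 2.2.** *Let $x\ge0$ satisfy $\sum_ix_{ij}=1$ for all $j$, and let $a_{ij}\in[0,\bar a_i]$ be weights. One can compute a distribution on polynomially many allocations such that $\Pr[j\in\Gamma(i)]=x_{ij}$, and the weight of $\Gamma(i)$ always lies in a fixed interval $[s_i,s_i+\bar a_i]$ with $s_i\ge0$.*

**Proof:** Sort the items of agent $i$ by non-increasing weight. Cut their fractional mass into consecutive buckets of mass $1$, the last possibly lighter. This gives a fractional matching of items to buckets. Decompose it into matchings, each covering all items and all full buckets.

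Let $h_k$ be the largest weight in bucket $k$. The item matched to bucket $k$ weighs at most $h_k$. Unless the bucket is the last, it weighs at least $h_{k+1}$. So we can take $s_i=\sum_{k\ge2}h_k$. □

**Proof of Theorem 2.1:** Let $L_i\le B_i$ be the spending of agent $i$ in an optimal solution of (1). Solve the feasible LP

$$
\max\Big\{\sum_{i,j}b_{ij}x_{ij}\ :\ \sum_jb_{ij}x_{ij}\ge L_i\ \ \forall i;\quad\sum_ix_{ij}=1\ \ \forall j;\quad x\ge0\Big\}.
$$

Its dual constraints are $p_j\ge(1+\mu_i)b_{ij}$ with $\mu_i\ge0$, and they are tight wherever $x_{ij}>0$. Hence every allocation inside the support of $x$ is valid for $\lambda_i=1+\mu_i$.

Apply Lemma 2.2 with $a_{ij}=b_{ij}$ and $\bar a_i=\beta B_i$. Fix an agent and drop its subscript. We have $S\in[s,s+\beta B]$ and $\mathbb E S\ge L$. If $B\le s$ or $B\ge s+\beta B$, the expected payment is at least $L$.

Otherwise let $t=(B-s)/(\beta B)\in(0,1)$. Concavity gives $\min(B,S)\ge s+t(S-s)$. Also $L-s\le L-sL/B=t\beta L$. Therefore

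$$
\mathbb E\min(B,S)\ \ge\ L-(1-t)(L-s)\ \ge\ \big(1-\beta t(1-t)\big)L\ \ge\ (1-\beta/4)L.
$$

Sum over the agents and output the best allocation in the distribution. □

## 3 A gadget that hides the highest bidder

We construct two distributions on $q$-tuples of (level, color) pairs. In the *planted* one, the highest level almost always has a special color. In the *null* one, colors are unrelated to levels. The main result of this section, Lemma 3.3, says that no product of bounded functions can tell them apart, even given any number of noisy copies.

Fix integers $q\ge2$ and $H\ge1$, and a nonempty set $F\subsetneq\mathbb Z_q$. Let $M=q^H$ and $\Omega=\mathbb Z_M\times\mathbb Z_q$, with the uniform measure. For $(z,y)\in\Omega$, call $z\in\{0,\dots,M-1\}$ the *level* and $y$ the *color*. All norms are $L_2$ norms with respect to probability measures.

A *seed* consists of four independent uniform choices:

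$$
h\in\{0,\dots,H-1\},\qquad a\in\mathbb Z_M,\qquad r\in\mathbb Z_q,\qquad y_0\in F.
$$

Each *slot* $t\in\{1,\dots,q\}$ gets the rank $e_t=(t+r)\bmod q$ and the color $y_t=(y_0+e_t+1)\bmod q$. Given the seed, the levels $z_t$ are drawn independently, with arithmetic modulo $M$:

- **Planted:** $z_t$ is uniform in $a+e_tq^h+\{0,\dots,q^h-1\}$.
- **Null:** $z_t$ is uniform in $a+\{0,\dots,q^{h+1}-1\}$.

We call the tuple of pairs $(z_t,y_t)$ a *column*. Its *top slot* is the slot of rank $q-1$.

**Property 3.1.**

(a) *In both distributions, each $(z_t,y_t)$ is uniform on $\Omega$.*

(b) *In the planted distribution, given which slot is the top slot, its pair is uniform on $\mathbb Z_M\times F$. With probability at least $1-2/H$, its level is strictly the highest.*

(c) *The null distribution is invariant under adding $1$ to all colors.*

**Proof:** The shift $a$ makes each level uniform and independent of $(r,y_0)$. The shift $r$ makes each color uniform, and the top slot has color $y_0$. This proves (a) and the first part of (b).

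The top slot has strictly the highest level unless the block $a+\{0,\dots,q^{h+1}-1\}$ wraps around. That has probability at most $\frac1H\sum_hq^{h+1-H}\le2/H$. For (c), replace $r$ by $r+1$. □

The *view* of slot $t$ is $(h,a,e_t,y_t)$. Its law is the same for every $t$. For $g:\Omega\to\mathbb R$, let $Kg$ and $\bar Kg$ be the conditional expectations of $g(z_t,y_t)$ given the view, in the planted and null distributions respectively. By Property 3.1(a), both operators fix constants, preserve means and do not increase norms.

**Claim 3.2.** $\|Kg-\bar Kg\|\le\sqrt{q/H}\,\|g\|$.

**Proof:** For $\psi:\mathbb Z_M\to\mathbb R$, let $P_h\psi(a)$ be the average of $\psi$ over $a+\{0,\dots,q^h-1\}$. Then $P_{h+1}\psi(a)$ is the average of $P_h\psi(a+eq^h)$ over $e\in\{0,\dots,q-1\}$. Hence

$$
\mathbb E_{a,e}\big(P_h\psi(a+eq^h)-P_{h+1}\psi(a)\big)^2=\|P_h\psi\|^2-\|P_{h+1}\psi\|^2.
$$

The right side telescopes, so its average over $h$ is at most $\|\psi\|^2/H$.

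Write $g_y=g(\cdot,y)$. At the view $(h,a,e,y)$, the function $Kg-\bar Kg$ equals $P_hg_y(a+eq^h)-P_{h+1}g_y(a)$. Bound its square by the sum of these squares over all $y$. Since $h,a,e$ are independent and uniform,

$$
\|Kg-\bar Kg\|^2\le\frac1H\sum_y\|g_y\|^2=\frac qH\|g\|^2.\qquad\square
$$

Now fix $R\ge1$ and $\eta\in(0,1)$, and put $\rho=1-\eta$. Drawing $R$ independent columns gives strings $Y_1,\dots,Y_q\in\Omega^R$, one per slot. Replace each entry of each string, independently with probability $\eta$, by a uniform element of $\Omega$. We call the result $(X_1,\dots,X_q)$ a *planted sample* or a *null sample*, according to the columns used.

We write $g=\sum_{S\subseteq[R]}g_S$ for the Efron–Stein decomposition of $g:\Omega^R\to\mathbb R$. The noise operator is $T_\rho g=\sum_S\rho^{|S|}g_S$, so that $\mathbb E[g(X_t)\mid Y_t]=T_\rho g(Y_t)$.

**Lemma 3.3.** *For every $R$ and all $g_1,\dots,g_q:\Omega^R\to[-1,1]$,*

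$$
\Big|\mathbb E_{\rm planted}\prod_tg_t(X_t)-\mathbb E_{\rm null}\prod_tg_t(X_t)\Big|\le\frac q\eta\sqrt{q/H}.
$$

**Proof:** Let $\Delta=K^{\otimes R}-\bar K^{\otimes R}$. Both $K$ and $\bar K$ fix constants and preserve means. So $\Delta g_S$ lies in the Efron–Stein component $S$ of the space of $R$ independent views, and the functions $\Delta g_S$ are pairwise orthogonal.

Replace $K$ by $\bar K$ in one coordinate of $S$ at a time. Claim 3.2 gives $\|\Delta g_S\|\le|S|\sqrt{q/H}\,\|g_S\|$. Since $|S|\rho^{|S|}\le1/\eta$, orthogonality yields

$$
\|\Delta T_\rho g\|\le\frac1\eta\sqrt{q/H}\,\|g\|.\tag{2}
$$

Given the $R$ seeds, the strings $X_t$ are independent. The conditional mean of $g_t(X_t)$ is $K^{\otimes R}T_\rho g_t$ in the planted case and $\bar K^{\otimes R}T_\rho g_t$ in the null case, evaluated at the views of slot $t$. These means lie in $[-1,1]$. Exchange the $q$ factors one at a time, and bound each change by (2). □

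## 4 Inapproximability of SBA and related problems

**Theorem 4.1.** *Assume the UGC. For every $\beta\in(0,1]$ and $\epsilon>0$ there is $\epsilon_0>0$ such that it is NP-hard to distinguish the following cases for an instance of $\beta$-SBA.*

- YES: *Some valid allocation has revenue at least $(1-\epsilon)\sum_iB_i$.*
- NO: *Every $\epsilon_0$-valid allocation has revenue at most $(1-\beta/4+\epsilon)\sum_iB_i$.*

*This holds even if all budgets are equal and every item has at most two positive bids, which are within a factor $1+\epsilon$ of each other.*

A *unique game* is a bipartite multigraph on $U\cup V$ whose edges $(u,v,\pi)$ carry permutations $\pi$ of $[R]$. A labeling $\ell:U\cup V\to[R]$ satisfies an edge if $\ell(u)=\pi(\ell(v))$. The *value* of the game is the largest fraction of edges that a labeling satisfies. The UGC [Kho02] states that for every $\zeta>0$ there is $R$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

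We may assume that edges are drawn from a distribution under which $v$ is uniform. To arrange this, replace $v$ by $\deg(v)$ copies and divide the weight of each of its edges equally among them. Every labeling lifts to the copies. Conversely, labeling each vertex as a random one of its copies preserves the expected value.

We also need the Majority is Stablest theorem. Write $\mathrm{Inf}^{\le d}_k(g)=\sum_{S\ni k,\,|S|\le d}\|g_S\|^2$.

**Theorem 4.2** [MOO10]. *For every finite uniform space $\Omega$, every $\eta\in(0,1)$ and every $\epsilon_1>0$, there are $d$ and $\tau>0$ with the following property, for all $R$. If $g:\Omega^R\to[0,1]$ has $\mathrm{Inf}^{\le d}_k(g)\le\tau$ for all $k$, then*

$$
\|T_{1-\eta}\,g\|^2\le(\mathbb Eg)^{1+\eta/2}+\epsilon_1.
$$

This is Theorem 4.4 of [MOO10] at correlation $\rho^2$, where $\rho=1-\eta$. We have bounded the Gaussian stability of a set of measure $\mu$ by $\mu^{2/(1+\rho^2)}\le\mu^{1+\eta/2}$, using Gaussian hypercontractivity. It is essential that the exponent does not depend on $\Omega$.

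**Switch instances.** One reduction serves all our results. Let $f=|F|/q$, and let $\delta\in(0,1/2)$ be rational. A *switch instance* has $n$ agents, divided into groups of $q$, and two kinds of items.

- Each group has $q-|F|$ *switch items*. Its members all place the same positive bid on them, and nobody else bids.
- Each *small item* $j$ has a weight $w_j\le\delta$ and at most $q$ bidders, whose bids lie in $[w_j,(1+\delta)w_j]$. The weights sum to $fn$.

An agent is *free* if it receives no switch item. Its *load* is the total weight of the small items it receives. The size of the switch bids does not affect validity, and neither does adding items with a single bidder. We choose both later.

**Theorem 4.3.** *Assume the UGC. For all $q,F,\delta$ as above there is $\epsilon_0>0$ such that it is NP-hard to distinguish the following cases for a switch instance.*

- YES: *Some valid allocation has exactly $fn$ free agents and satisfies $\sum_{i\text{ free}}\min(1,\mathrm{load}(i))\ge(1-\delta)fn$.*
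- NO: *In every $\epsilon_0$-valid allocation, if $(f+\xi)n$ agents are free, then their total load is at most $(f+q\xi+\delta)fn$.*

The idea is as follows. A good labeling selects one entry from each agent's string. Its level sets the multiplier, and its color decides whether the agent is free. In a planted column the highest bidder is free, so almost no small item is wasted. Without a good labeling, the multipliers can be rounded to boundedly many values with few changes of winner. Lemma 3.3 then lets us pass to the null distribution, where free agents win only their proportional share.

**The constants.** We choose them in this order.

1. Let $\eta=\delta/(3q)$ and $N=\lceil4q^2/\delta\rceil$.
2. Take an integer $D$ with $q^2D^{-\eta/2}\le\delta/16$. Let $C=2qD+1$ and $\epsilon_1=\delta/(16q^2C)$.
3. Take $H$ with $2/H\le\delta/3$ and $(q^2C/\eta)\sqrt{q/H}\le\delta/4$. This fixes $M$ and $\Omega$.
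4. Take $d,\tau$ from Theorem 4.2. Let $D'=\lceil16/\tau\rceil$ and $\Lambda=8d(2D'+1)^2/\tau$.
5. Let $\zeta=\min\{\delta/(3q),\ \delta\tau/(8\Lambda)\}$, $\gamma=1+\delta/(2NM)$ and $\epsilon_0=1-\gamma^{-1/8}$.

Note that $\gamma^{NM}\le1+\delta$.

**The reduction.** Take a unique game with parameter $\zeta$. The agents are the pairs $(v,x)\in V\times\Omega^R$. Let $x\oplus s$ be the string obtained by adding $s$ to every color of $x$. The groups are the sets $\{(v,x\oplus s):s\in\mathbb Z_q\}$. Write $(x\circ\pi)_k=x_{\pi(k)}$, and consider this experiment.

1. Choose $u$ as the endpoint of a random edge. Choose $q$ independent random edges $(u,v_t,\pi_t)$ at $u$.
2. Draw a planted sample $(X_1,\dots,X_q)$. The agent in slot $t$ is $i_t=(v_t,X_t\circ\pi_t)$.
3. Draw independent uniform offsets $\theta_1,\dots,\theta_q\in\{1,\dots,N\}$.

For every outcome $(i_1,\dots,i_q,\theta_1,\dots,\theta_q)$ of probability $p>0$, create $\lceil pfn/\delta\rceil$ identical small items of total weight $pfn$. On such an item of weight $w$, agent $i_t$ bids $w\gamma^{\theta_t}$. An agent filling several slots places the largest of these bids.

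This is a switch instance of polynomial size. By Property 3.1(a), each $i_t$ is a uniformly random agent. Theorem 4.3 follows from Lemmas 4.4 and 4.5.

**Lemma 4.4.** *If the game has value at least $1-\zeta$, then the YES case holds.*

**Proof:** Fix a labeling $\ell$ of this value. Define the level and color of agent $(v,x)$ to be those of the entry $x_{\ell(v)}$. Let $A^*$ be the set of agents whose color is in $F$. The members of a group share one level, and exactly $|F|$ of them are in $A^*$. Set

$$
\log_\gamma\lambda_i=N\cdot\mathrm{level}(i)+\tfrac12\,\mathbf 1[i\notin A^*].\tag{3}
$$

In each group, the agents outside $A^*$ have the highest scaled bids on the switch items. Give them one each, so that $A^*$ is the set of free agents. Give every small item to a highest scaled bidder.

An agent of $A^*$ wins a small item if its level $z$ exceeds the levels in all other slots. Indeed, its scaled bid is at least $w\gamma^{Nz+1}$, while every other is at most $w\gamma^{N(z-1)+1/2+N}$.

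It remains to show that the loads are even. Run the experiment, let $k=\ell(u)$, and let $t$ be the top slot of column $k$. Let $X'$ be $X_t$ with its $k$-th entry restored to its value before the noise. By Property 3.1, given $u$, the edges and $t$, the string $X'$ is uniform among the strings whose $k$-th color is in $F$.

If the edge of slot $t$ is satisfied, put $i^*=(v_t,X'\circ\pi_t)$. Otherwise let $i^*$ be a uniform member of $A^*$ with vertex $v_t$. Since $v_t$ is uniform, $i^*$ is uniform on $A^*$.

Let $\mathcal E$ be the event that all $q$ edges are satisfied, no entry of column $k$ is resampled, and the top slot of that column has strictly the highest level. Then

$$
\Pr[\mathcal E]\ge1-q\zeta-q\eta-2/H\ge1-\delta.
$$

On $\mathcal E$ we have $i^*=i_t$, and this agent wins the items of the outcome. So each $i\in A^*$ has load at least $fn\Pr[i^*=i,\ \mathcal E]$. This quantity is at most $1$, and its sum over $A^*$ is at least $(1-\delta)fn$. □

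**Lemma 4.5.** *If the game has value at most $\zeta$, then the NO case holds.*

**Proof:** Fix an $\epsilon_0$-valid allocation with multipliers $\lambda$ and $(f+\xi)n$ free agents. Let $c_i$ be the maximum of $\log_\gamma\lambda_{i'}$ over the agents $i'$ in the group of $i$. An agent holding a switch item has $\log_\gamma\lambda_i\ge c_i-1/8$.

Define the *score* of slot $t$ as

$$
G_t=c_{i_t}+\theta_t+\kappa_t.
$$

Here $\kappa_1,\dots,\kappa_q\in[0,1/8]$ are constants chosen so that two slots never have equal scores. Such constants exist because there are finitely many agents and offsets. The *leader* is the agent in the slot of highest score.

Suppose a small item goes to a free agent, whose bid comes from slot $t$, while the leader is in slot $s$ and is not free. Then $s\ne t$, and $\epsilon_0$-validity gives

$$
c_{i_t}+\theta_t\ \ge\ \log_\gamma\lambda_{i_s}+\theta_s-\tfrac18\ \ge\ c_{i_s}+\theta_s-\tfrac14.
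$$

Hence $|G_s-G_t|\le3/8$. Given everything else, at most one value of $\theta_t$ allows this. So such outcomes have total probability at most $q^2/N\le\delta/4$.

Every group has at least $|F|$ free agents. Let $A^*$ consist of exactly $|F|$ free agents from each group. With probability at most $q\xi$, some slot contains one of the other $\xi n$ free agents.

Put $\varphi=\mathbf 1_{A^*}-f$ and $Z=\varphi(\text{leader})$. The function $\varphi$ takes values in $[-1,1]$ and sums to zero on every group. We have shown that

$$
\frac{\text{total load of the free agents}}{fn}\le f+q\xi+\frac\delta4+\mathbb EZ.\tag{4}
$$

For an interval $J\subseteq\mathbb R$, define

$$
g_{v,J}(x)=\mathbf 1[c_{(v,x)}\in J],\qquad g_{u,J}(x)=\mathbb E_{(u,v,\pi)}\,g_{v,J}(x\circ\pi),
$$

where the expectation is over a random edge at $u$. Call $u$ *influential* if $\mathrm{Inf}^{\le d}_k(g_{u,J})>\tau$ for some $J$ and $k$. The two claims below give $\mathbb EZ\le\delta/2+\delta/4$. With (4), this proves the lemma. □

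**Claim 4.6.** *If $u$ is not influential, then $\mathbb E[Z\mid u,\theta]\le\delta/2$ for every vector of offsets $\theta$.*

**Proof:** Fix $u$ and $\theta$. We compare the experiment with its null version, which uses a null sample in step 2. Each single score $G_t$ has the same law in both.

*The null version.* By Property 3.1(c), replacing every $X_t$ by $X_t\oplus s$ preserves the null law. This moves each agent within its group, so the scores do not change. Averaging over $s\in\mathbb Z_q$ gives $\mathbb E_{\rm null}Z=0$.

*Cells.* Cut the real line at the $l/D$ quantiles of each $G_t$, for $l=1,\dots,D$. The cut points and the open intervals they leave form at most $C$ *cells*. Each open cell has probability at most $1/D$ under each $G_t$. A *collision* occurs when two scores lie in the same cell. That cell must be open, since scores are distinct.

For an open cell $I$, let $g_t^I=g_{u,\,I-\theta_t-\kappa_t}$. Its mean is $\Pr[G_t\in I]\le1/D$. Given the strings $Y_1,\dots,Y_q$ before the noise, the scores are independent, and $G_t\in I$ with probability $T_\rho g_t^I(Y_t)$. Each $Y_t$ is uniform. So in either version, for $s\ne t$,

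$$
\Pr[G_s,G_t\in I]\le\tfrac12\big(\|T_\rho g_s^I\|^2+\|T_\rho g_t^I\|^2\big).
$$

As $u$ is not influential, Theorem 4.2 gives

$$
\sum_{I\text{ open}}\|T_\rho g_t^I\|^2\le\sum_{I\text{ open}}\Pr[G_t\in I]^{1+\eta/2}+C\epsilon_1\le D^{-\eta/2}+C\epsilon_1.
$$

A collision therefore has probability at most $q^2(D^{-\eta/2}+C\epsilon_1)\le\delta/8$ in either version.

*Comparison.* Summing over all slots and all cells, let

$$
Z'=\sum_t\sum_I\varphi(i_t)\,\mathbf 1[G_t\in I]\prod_{s\ne t}\mathbf 1[G_s\text{ lies below }I].
$$

Without a collision $Z'=Z$, and with one $Z'\in\{0,Z\}$. Thus $\mathbb E|Z-Z'|\le\delta/8$ in both versions.

The sum $Z'$ has at most $qC$ terms. After averaging over the independent edges, each has the form $\prod_sg_s(X_s)$ with $|g_s|\le1$. By Lemma 3.3, the planted and null expectations of $Z'$ differ by at most $(q^2C/\eta)\sqrt{q/H}\le\delta/4$. Hence $\mathbb E_{\rm planted}Z\le\delta/8+\delta/4+\delta/8$. □

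**Claim 4.7.** *If the game has value at most $\zeta$, then $\Pr[u\text{ is influential}]\le\delta/4$.*

**Proof:** For each $v$, cut the line at the $l/D'$ quantiles of $c_{(v,x)}$, where $x$ is uniform and $l=1,\dots,D'$. This gives at most $2D'+1$ cells, and each open cell has probability at most $1/D'$. Call an interval *basic* if it is a union of cells. Define

$$
\mathcal L(v)=\{k:\ \mathrm{Inf}^{\le d}_k(g_{v,J})\ge\tau/8\text{ for some basic }J\}.
$$

There are at most $(2D'+1)^2$ basic intervals, and the degree-$d$ influences of each $g_{v,J}$ sum to at most $d$. So $|\mathcal L(v)|\le\Lambda$.

Let $J$ be any interval, and let $J'$ be the union of the cells contained in it. Then $J\setminus J'$ lies in at most two open cells, so $\|g_{v,J}-g_{v,J'}\|^2\le2/D'\le\tau/8$. The square root of $\mathrm{Inf}_k^{\le d}$ is a seminorm bounded by the norm, and $\sqrt{\tau/2}-\sqrt{\tau/8}=\sqrt{\tau/8}$. Therefore

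$$
\mathrm{Inf}^{\le d}_k(g_{v,J})\ge\tau/2\quad\Longrightarrow\quad k\in\mathcal L(v).\tag{5}
$$

Now let $u$ be influential, with witnesses $J$ and $k$. By convexity,

$$
\mathbb E_{(u,v,\pi)}\,\mathrm{Inf}^{\le d}_{\pi^{-1}(k)}(g_{v,J})>\tau.
$$

Influences are at most $1$, so this influence is at least $\tau/2$ with probability at least $\tau/2$. By (5), in that case $\pi^{-1}(k)\in\mathcal L(v)$.

Label each influential $u$ by its witness $k$. Label each $v$ by a uniform member of $\mathcal L(v)$, if there is one. The expected value of this labeling is at least $\Pr[u\text{ is influential}]\cdot\tau/(2\Lambda)$. So the probability is at most $2\Lambda\zeta/\tau\le\delta/4$. □

### 4.1 Hardness of $\beta$-SBA

**Proof of Theorem 4.1:** By decreasing $\beta$ slightly, we may assume it is rational. Apply Theorem 4.3 with $q=2$ and $F=\{0\}$. Set all switch bids to $1$ and all budgets to $1/\beta$. Give each agent private items, on which only it bids, of total value $1/\beta-1$ and each of value at most $1$. Every bid is at most $1$, so this is an instance of $\beta$-SBA. For $\delta\le\epsilon$ it has the stated form.

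In the YES case, the revenue is at least

$$
n\Big(\frac1\beta-1\Big)+\frac n2+(1-\delta)\frac n2=\frac n\beta-\frac{\delta n}2.
$$

In the NO case, each pair has exactly one free agent, so $\xi=0$. Small items earn nothing from an agent who holds a switch item. The revenue is therefore at most

$$
n\Big(\frac1\beta-1\Big)+\frac n2+(1+\delta)\Big(\frac12+\delta\Big)\frac n2\ \le\ \frac n\beta-\frac n4+\delta n.\tag{6}
$$

The budgets sum to $n/\beta$, so the theorem follows for small enough $\delta$. □

**Remark 4.8.** For $q=2$, every win used in Lemma 4.4 is strict. So Theorem 4.1 holds under any tie-breaking rule. Also, the multipliers (3) lie in $[1,1+\delta]$. Dividing them by $1+\delta$ shows that the lower bound also holds when multipliers are at most $1$ and winners pay their *scaled* bids.

### 4.2 Hardness without the Unique Games Conjecture

**Theorem 4.9.** *For every $\beta\in(0,1]$ and $\epsilon>0$, it is NP-hard to approximate $\beta$-SBA within $\frac{8-2\beta}{8-\beta}+\epsilon$.*

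**Proof:** Bhangale and Khot [BK22] prove that, for every $\zeta>0$ and a suitable $R$, the following cases of a unique game regular on $U$ are NP-hard to distinguish. In the first, one labeling satisfies all the edges at a $1/2-\zeta$ fraction of $U$. In the second, the value is at most $\zeta$. Build the instance of Section 4.1. In the second case, (6) still holds.

In the first case, use the allocation of Lemma 4.4. Let $k_t=\pi_t(\ell(v_t))$ for $t=1,2$.

- If $k_1=k_2$, both agents read the same column. A free agent wins with probability at least $1-2\eta-2/H$.
- If $k_1\ne k_2$, they read independent uniform entries. A free agent wins with probability at least $(1-1/M)/2$.

Since $\Pr[k_1=k_2]\ge1/2-\zeta$, free agents win at least a $3/4-\delta$ fraction of the small weight.

Each agent bids on small items of total weight at most $(2/n)(n/2)=1$, so no load exceeds $1$. The revenue is thus at least $n/\beta-n/8-\delta n/2$. Compare this with (6) and let $\delta$ be small. □

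### 4.3 The threshold for Nash social welfare

**Theorem 4.10.** *For additive valuations, one can compute in polynomial time a valid allocation whose NSW is at least $e^{-1/e}$ times that of any allocation. Assuming the UGC, for every $\epsilon>0$ it is NP-hard to approximate the maximum NSW over valid allocations within $e^{-1/e}+\epsilon$.*

The first half combines known tools. Shmoys–Tardos rounding was used to obtain this factor by Feng and Li [FL24]. We include the argument because we need exact validity.

**Proof:** *The algorithm.* We may assume that some allocation has positive NSW. Cole and Gkatzelis [CoG18] (see also [CDG+17]) compute a spending-restricted equilibrium in polynomial time. It consists of multipliers $\lambda_i>0$, prices $p_j=\max_i\lambda_ib_{ij}$ and spendings $m_{ij}\ge0$ such that

$$
\sum_jm_{ij}=1,\qquad\sum_im_{ij}=\min(1,p_j),\qquad m_{ij}>0\ \Rightarrow\ \lambda_ib_{ij}=p_j.
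$$

They show that every allocation satisfies $\prod_i\lambda_iS_i\le\prod_j\max(1,p_j)$.

Apply Lemma 2.2 with $a_{ij}=\min(1,p_j)$, $\bar a_i=1$ and $x_{ij}=m_{ij}/a_{ij}$. All the resulting allocations are valid. The weight $W_i$ of agent $i$'s bundle has mean $1$ and lies in $[s,s+1]$ for some $s\in[0,1]$. If $s\in\{0,1\}$, then $W_i=1$ always. So in all cases $W_i<2$, and the agent gets at most one item priced above $1$. Consequently,

$$
\ln(\lambda_iS_i)\ \ge\ \sum_{j\in\Gamma(i)}\ln\max(1,p_j)+\min(0,\ln W_i).
$$

The last term vanishes if $s\in\{0,1\}$. Otherwise, by concavity, its expectation is at least $s\ln s\ge-1/e$. Sum over the agents and output the best allocation in the distribution.

*The lower bound.* Choose $q$ and $F$ with $f^f<e^{-1/e}+\epsilon/2$, by taking $f$ close to $1/e$. Apply Theorem 4.3. Set the switch bids to $P=2/\delta$, and give every agent a private item of value $\delta$.

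In the YES case, $(1-f)n$ agents have value at least $P$. A free agent with $l=\min(1,\mathrm{load})$ has value at least $\delta+l$, and concavity gives $\ln(\delta+l)\ge(1-l)\ln\delta$. The numbers $1-l$ sum to at most $\delta n$. Hence

$$
\ln\mathrm{NSW}\ \ge\ (1-f)\ln P-\delta\ln(1/\delta).
$$

In the NO case, take a valid allocation with $(f+\xi)n$ free agents, where $0\le\xi<1-f$. The free agents have total value at most $\big((1+\delta)(f+q\xi+\delta)f+\delta\big)n$. The others have total value at most $((1-f)P+2)n=(1-f+\delta)Pn$. Applying the AM–GM inequality to each class gives

$$
\ln\mathrm{NSW}\ \le\ (1-f)\ln P-\xi\ln P+\Phi(\delta,\xi),
$$

where

$$
\Phi(\delta,\xi)=(1-f-\xi)\ln\frac{1-f+\delta}{1-f-\xi}+(f+\xi)\ln\frac{(1+\delta)(f+q\xi+\delta)f+\delta}{f+\xi}.
$$

The function $\Phi$ extends continuously to $[0,\frac12]\times[0,1-f]$, and $\Phi(0,0)=f\ln f$. As $\delta\to0$ we have $\ln P\to\infty$, so $\sup_\xi\big(\Phi(\delta,\xi)-\xi\ln P\big)$ tends to $f\ln f$. The ratio of the NO bound to the YES bound therefore tends to $f^f$. □

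## 5 Discussion

Under the UGC, the guarantees of the known price-based algorithms for budgeted allocation and Nash social welfare are exactly the thresholds for optimizing over valid allocations.

For SBA the hardness depends on a small amount of slack. Suppose a valid allocation has no ties and spends every budget exactly. Then every optimal solution $x$ of (1) satisfies

$$
\sum_{i,j}\lambda_ib_{ij}x_{ij}=\sum_i\lambda_iB_i=\sum_j\max_i\lambda_ib_{ij}.
$$

This forces $x$ to be that allocation, so the LP finds it. Theorem 4.1 and Remark 4.8 show that, once "exactly" is weakened to "almost", it becomes hard to beat $3/4$.

We leave two questions. First, our tolerance $\epsilon_0$ tends to zero with $\epsilon$. What is the best factor for an algorithm that may output an $\epsilon_0$-valid allocation, with $\epsilon_0$ fixed? Second, our instances rely on each agent scaling its large and small bids alike. Does allowing two multipliers per agent raise the threshold above $3/4$?
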